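# Even a Perfect Clock Can Leave Time Order Unresolved in Mutual Hazard Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual hazard networks are continuous-time Markov chains that model the accumulation of items such as mutations. Gotovos et al. (2021) showed that many independent background items reveal the unknown observation time of a sample, and proposed this as a remedy for underspecification. We study how far the remedy can go. For every $n\ge3$ we construct two networks on $n$ items that have exactly the same distribution at every time, although, with probability arbitrarily close to one, they add all items after the first in opposite orders. It follows that, in the worst case, no number of samples, background items or time stamps improves on a constant guess of the probability that one item precedes another. We also show that the ambiguity left by known observation times is always finite. Every network shares its time marginals with at most $n^{3n}$ networks, and some share them with at least $2^{\lfloor n/3\rfloor}$. Finally, suppose that observation times are standard exponential and that the background is known to be independent. Then, for every network and all but finitely many background rates, two background items identify exactly what known observation times identify.

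## 1 Introduction

The order in which a tumor acquires its genetic alterations is rarely observed. It is usually inferred from cross-sectional data, which record one unordered set of alterations per patient. A standard model for this task is the mutual hazard network of Schill et al. (2020), in which each item multiplies the rates of the items that have not yet occurred. Johnston and Williams (2016) introduced a closely related model in discrete time.

Gotovos et al. (2021) observed that learning such a network is underspecified. They gave a one-parameter family of two-item networks that produce the same data but disagree about time order. They then proved that $m$ independent, identically distributed background items locate the observation time to within $O(\sqrt{\log m/m})$. As $m\to\infty$ the background becomes a perfect clock. Their experiments show that this helps, but their theorem does not say what a perfect clock determines about the network. Later work has incorporated timing information (Aga et al., 2024) and quantified the uncertainty of fitted networks (Hu et al., 2026). To our knowledge, it has remained open whether known observation times determine every network, or even rule out continuous families of equivalent networks.

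We answer the first question negatively and the second positively. For every $n\ge3$ we construct a network whose distribution at every time is unchanged when all its interactions are reversed. The parameters can be chosen so that the reversal almost certainly inverts the order of everything after the first item. This is as far as the failure can go, because the law of the first item is always determined, and so is every two-item network. In the other direction, we prove that a perfect clock leaves at most $n^{3n}$ candidates, with no genericity or sparsity assumption. The same argument shows that, in the setting of the clock theorem and outside finitely many background rates, $m=2$ already identifies as much as $m=\infty$.

It is well known that snapshots can hide rotational dynamics (Weinreb et al., 2018). Guan et al. (2026) characterize the rotational symmetries that permit this for linear stochastic differential equations. Pemmasani (2026) determines the time reversals hidden by the occupation times of an irreducible chain. Our example borrows the idea of a hidden direction of rotation. The difficulty is to realize it with $n^2$ finite parameters while matching $2^n$ positive functions of time, and symmetry alone does not achieve this. We use a classical identity from the theory of Hall–Littlewood polynomials (Macdonald, 1995), evaluated at roots of unity. Our finiteness proof uses a consequence of the splitting theorem of Lovitz and Petrov (2023), for which we give a short direct proof.

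## 2 Problem setup

Let $V$ be a set of $n\ge2$ items. A *network* is a matrix $\Theta\in\mathbb R^{V\times V}$, and we write $w_{ij}=e^{\theta_{ij}}$. Its chain $X(t)$ starts at $\emptyset$ and moves from $S$ to $S\cup\{j\}$, for $j\notin S$, at rate
$$\lambda_j(S)=w_{jj}\prod_{i\in S}w_{ij}.$$
The total rate of leaving $S$ is $q_S=\sum_{j\notin S}\lambda_j(S)$. We drop braces when convenient, as in $q_{ij}$ or $S\setminus i$. The *arrival order* is the permutation $\sigma=(\sigma_1,\dots,\sigma_n)$ in which the items are added.

Put $p(S\mid t;\Theta)=\mathbb P(X(t)=S)$. A cross-sectional sample is the set $X(T)$, where $T\sim\mathrm{Exp}(1)$ is independent of the chain. Its law is denoted by $p(S;\Theta)$. Gotovos et al. summarize time order by
$$O_\Theta(a,b)=\mathbb P\big(a\text{ arrives before }b \mid a,b\in X(T)\big).$$

A *background* is a network $\Theta_+$ on further items, joined to $\Theta$ in a block-diagonal matrix, so that the two chains are independent. We define
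$$\mathrm{Tw}(\Theta)=\{\Theta' : p(S\mid t;\Theta')=p(S\mid t;\Theta)\text{ for all }S\subseteq V,\ t\ge0\},$$
and call two distinct members of this class *twins*. Twins generate identically distributed data under any background, even if the observation times are recorded.

Our computations use the Laplace transforms $L_S(s)=\int_0^\infty e^{-st}p(S\mid t;\Theta)\,dt$. The forward equation gives
$$L_\emptyset(s)=\frac1{s+q_\emptyset},\qquad (s+q_S)L_S(s)=\sum_{i\in S}\lambda_i(S\setminus i)\,L_{S\setminus i}(s)\quad(S\ne\emptyset).\tag{1}$$
Thus each $L_S$ is a rational function that is positive for $s>0$, and $p(S;\Theta)=L_S(1)$. A network belongs to $\mathrm{Tw}(\Theta)$ exactly when it has the same transforms as $\Theta$.

## 3 What a perfect clock cannot see

By (1), $L_i/L_\emptyset=w_{ii}/(s+q_i)$, so twins share every $w_{ii}$ and every $q_i$. In particular they agree on the law of the first item. For $n=2$ we have $q_1=w_{22}w_{12}$ and $q_2=w_{11}w_{21}$, so there are no twins. This explains why a clock repairs the two-item example of Gotovos et al. The situation changes with a third item.

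### 3.1 Warmup example

Let $\eta>0$ and $D=1+\eta+2\eta^2$. A network is specified by its rates out of the empty set and the singletons, and we choose these as follows.

| $S$ | $\lambda_1(S)$ | $\lambda_2(S)$ | $\lambda_3(S)$ |
|---|---|---|---|
| $\emptyset$ | $(1+\eta)^2/D^2$ | $\eta/D$ | $\eta/D$ |
| $\{1\}$ | – | $1/(1+\eta)$ | $\eta/(1+\eta)$ |
| $\{2\}$ | $(1+\eta)/D$ | – | $(1+\eta^2)/(\eta D)$ |
| $\{3\}$ | $(1+\eta)/(\eta D)$ | $2\eta/D$ | – |

**Proposition 1.** *For every $\eta\in(0,1)$, this network and the network obtained by exchanging items $2$ and $3$ are twins. As $\eta\to0$, their arrival orders are $(1,2,3)$ and $(1,3,2)$, respectively, with probability tending to one.*

The proof is in Appendix A. For small $\eta$, the chain almost always visits $\{1,2\}$ and leaves it quickly. It rarely visits $\{1,3\}$, but then stays much longer. The rates are tuned so that these two effects balance at every time.

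### 3.2 Reversing the order of $n$ items

Place the items on a circle, $V=\mathbb Z_n$. An arc that grows clockwise from a uniformly random point looks, at any one time, like an arc that grows counterclockwise. This is not yet a network, because finite parameters give positive probability to every subset. Moreover, for $n\ge6$, sets such as $\{0,1,3\}$ are not rotations of their mirror images, so their probabilities could reveal the direction. The following weights prevent this for all subsets at once.

For $0<\gamma<\pi/n$ and $\rho,\kappa>0$, let
$$f(d)=\frac{\sin(\pi d/n+\gamma)}{\sin(\pi d/n)},\qquad w_{jj}=\rho\prod_{d\ne0}f(d),\qquad w_{ij}=\frac{\kappa}{f(i-j)}\quad(i\ne j).\tag{2}$$
The function $f$ is well defined and positive on $\mathbb Z_n\setminus\{0\}$.

**Theorem 1.** *Let $n\ge3$ and $\varepsilon>0$, and let $\Theta$ be given by (2).*

1. *For all admissible $\gamma,\rho,\kappa$, the networks $\Theta$ and $\Theta^\top$ are twins.*
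2. *If $\gamma$ is close enough to $\pi/n$, then with probability at least $1-\varepsilon$ the arrival order is $(j,j+1,\dots,j-1)$ under $\Theta$ and $(j,j-1,\dots,j+1)$ under $\Theta^\top$. Here $j$ is the first item, which is uniformly distributed.*
3. *If $n$ is odd, the parameters can be chosen so that*
$$O_\Theta(a,b)\ge1-\varepsilon\qquad\text{and}\qquad O_{\Theta^\top}(a,b)\le\varepsilon$$
*whenever $b-a\in\{1,\dots,(n-1)/2\}$ modulo $n$. Thus the twins disagree about every pair of items.*

The proof, given in Appendix B, has two steps. The Hall–Littlewood identity makes $q_S$ depend only on $|S|$, and reduces the sum over all orderings of $S$ to a product over the pairs between $S$ and its complement. Translation invariance then shows that this product is the same in both directions.

The theorem gives a lower bound that does not improve with the sample size or the size of the background.

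**Corollary 1.** *Let $n\ge3$, and fix distinct items $a,b$, a background and a sample size $N$. Every estimator $\hat O\in[0,1]$ based on $N$ independent samples, together with their observation times, satisfies*
$$\sup_\Theta\ \mathbb E_\Theta\big|\hat O-O_\Theta(a,b)\big|\ge\frac12 .$$
*The same holds if the supremum is restricted to any dense set of networks.*

The constant estimator $\hat O=1/2$ attains this bound.

### 3.3 Discussion

Transposition preserves $\sum_{i\ne j}|\theta_{ij}|$. The regularized likelihood used by Schill et al. and Gotovos et al. therefore takes the same value at the two twins of Theorem 1 on every data set.

The almost certain reversals in parts 2 and 3 use large parameters, but the ambiguity itself does not need them. For $\gamma=\pi/(2n)$ and $\kappa=1$ we have $1/2<f<3/2$, so every interaction satisfies $|\theta_{ij}|<\log2$. Given the observation $\{j,j+1\}$, the odds that $j$ came first are then $f(1)/f(-1)=1+2\cos(\pi/n)\ge2$ under $\Theta$. Under $\Theta^\top$ they are the reciprocal.

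The randomness of the first item can be removed at the cost of extra items. If $n\ge k/\varepsilon$, then in part 2 the fixed items $1,\dots,k$ arrive in increasing order under $\Theta$ and in decreasing order under $\Theta^\top$, each with probability at least $1-2\varepsilon$.

These are worst-case results, and we do not claim that a typical network has a twin. However, the last sentence of Corollary 1 shows that discarding a set of parameters of measure zero cannot restore a uniform guarantee.

## 4 The remaining ambiguity is finite

The example of Gotovos et al. is a continuous family, whereas the ambiguities above are discrete. We now show that this difference is forced.

### 4.1 Finiteness

Let $F(\Theta)$ be the set of networks that have the same base rates $w_{jj}$, the same sums $w_{ij}+w_{ji}$ for $i\ne j$, and the same cross-sectional law $p(\,\cdot\,;\Theta)$ as $\Theta$.

**Proposition 2.** *For every network $\Theta$, the set $F(\Theta)$ is finite.*

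In Appendix C we regard (1), at $s=1$, as a polynomial system in the differences $w_{ij}-w_{ji}$. An infinite solution set would have a complex direction of escape to infinity. We show that the matrix describing this direction must have fewer nonzero rows than nonzero columns. This is impossible, because the matrix is antisymmetric.

### 4.2 Counting twins

The behavior of $p(S\mid t;\Theta)$ near $t=0$, for $|S|\le2$, shows that $\mathrm{Tw}(\Theta)\subseteq F(\Theta)$. Sets of size three give more. They reduce the $\binom n2$ unknown differences to a rooted tree and $n-1$ numbers, which yields the following bound (Appendix D).

**Theorem 2.** *Every network on $n\ge2$ items satisfies*
$$|\mathrm{Tw}(\Theta)|\le (n-1)!\binom n2^{n-1}\le n^{3n}.$$
*For every $n\ge3$, some network satisfies $|\mathrm{Tw}(\Theta)|\ge2^{\lfloor n/3\rfloor}$.*

In the worst case, a perfect clock thus determines the $n^2$ real parameters up to a number of bits that lies between $\lfloor n/3\rfloor$ and $3n\log_2n$.

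### 4.3 Two background items

Finiteness also removes the limit $m\to\infty$ from the question of identification.

**Theorem 3.** *For every network $\Theta$ there is a finite set $B\subset(0,\infty)$ with the following property. Add two independent background items with rates $r_1,r_2>0$, where $r_1\notin B$, and observe the joint state at an unrecorded time $T\sim\mathrm{Exp}(1)$. A network $\Theta'$ on $V$, together with two independent background items, can produce the same joint distribution if and only if $\Theta'\in\mathrm{Tw}(\Theta)$.*

The proof is in Appendix E. The choice $r_1=r_2$ is allowed, and is the case $m=2$ of the clock theorem of Gotovos et al. Theorem 3 assumes that the block structure and the law of $T$ are known, although the background rates need not be. It concerns identification only, and further background items may still reduce estimation error.

## 5 Conclusion

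Known observation times remove every continuous ambiguity from a mutual hazard network, but the finite ambiguity that remains can reverse the order of all items after the first. Resolving it requires prior knowledge or data other than time-stamped snapshots, such as repeated observations of one trajectory. We leave open whether the upper bound of Theorem 2 can be lowered to $2^{O(n)}$, and whether one background item suffices in Theorem 3.

## A Proof of Proposition 1

Summing the rows of the table gives $q_1=1$ and $q_2=q_3=1/\eta$. Since $w_{22}=w_{33}$, we have $L_2=L_3$. The identity $\lambda_k(\{i,j\})=\lambda_k(\{i\})\lambda_k(\{j\})/\lambda_k(\emptyset)$ gives
$$q_{12}=\frac{\eta+1/\eta}{1+\eta},\qquad q_{13}=\frac2{1+\eta}.$$
Put $u=(1+\eta)/D^2$. By (1),
$$\frac{L_{12}}{L_\emptyset}=\frac u{s+q_{12}}\left(\frac1{s+1}+\frac\eta{s+1/\eta}\right)=\frac{u(1+\eta)}{(s+1)(s+1/\eta)},$$
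$$\frac{L_{13}}{L_\emptyset}=\frac u{s+q_{13}}\left(\frac\eta{s+1}+\frac1{s+1/\eta}\right)=\frac{u(1+\eta)}{(s+1)(s+1/\eta)}.$$
The remaining four subsets are fixed by the exchange of $2$ and $3$, so the exchange preserves all transforms. It changes the network, because $\lambda_2(\{1\})\ne\lambda_3(\{1\})$. Finally, the order $(1,2,3)$ has probability
$$\frac{w_{11}}{w_{11}+2\eta/D}\cdot\frac1{1+\eta},$$
which tends to one as $\eta\to0$. ∎

## B Proofs of Theorem 1 and Corollary 1

Write $[r]=\sin(r\gamma)/\sin\gamma$ and $[r]!=[1][2]\cdots[r]$, with $[0]!=1$. We have $[r]>0$ for $1\le r\le n$. The next lemma is a specialization of the symmetrization identity in Macdonald (1995, Chapter III, §1).

**Lemma 1.** *If $R\subseteq\mathbb Z_n$ has $r\ge1$ elements, then*
$$\sum_{j\in R}\ \prod_{i\in R\setminus j}f(i-j)=[r],\qquad \sum_{\sigma}\ \prod_{a<b}f(\sigma_b-\sigma_a)=[r]!,$$
*where $\sigma$ ranges over the orderings of $R$.*

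*Proof.* Let $z_j=e^{2\pi\sqrt{-1}\,j/n}$ and $\tau=e^{\sqrt{-1}\,\gamma}$, so that
$$f(i-j)=\frac{\tau z_i-\tau^{-1}z_j}{z_i-z_j}.$$
The $z_j$ are distinct, and partial fractions give
$$\prod_{i\in R}\frac{\tau z_i-\tau^{-1}z}{z_i-z}=\tau^{-r}+(\tau-\tau^{-1})\sum_{j\in R}\frac{z_j}{z_j-z}\prod_{i\in R\setminus j}f(i-j).$$
Setting $z=0$ proves the first identity. The second follows by induction on $r$, grouping the orderings by their first element. ∎

**Proof of Theorem 1.** By (2) and Lemma 1,
$$\lambda_j(S)=\rho\kappa^{|S|}\prod_{i\notin S,\ i\ne j}f(i-j),\qquad q_S=\rho\kappa^{|S|}\,[n-|S|].\tag{3}$$
The holding rates depend only on $|S|$, so the arrival order is independent of the process $|X(t)|$. Multiplying the jump probabilities gives
$$\mathbb P(\sigma)=\frac1{[n]!}\prod_{a<b}f(\sigma_b-\sigma_a).\tag{4}$$
The network $\Theta^\top$ is obtained from $\Theta$ by any reflection $i\mapsto c-i$ of the labels. Hence (3) and (4) hold for it with $f(-d)$ in place of $f(d)$, and $|X(t)|$ has the same law under both networks.

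*Part 1.* Let $|S|=k$. Sum (4) over the orderings of $S$ followed by the orderings of its complement. Lemma 1 gives
$$p(S\mid t;\Theta)=\mathbb P(|X(t)|=k)\,\frac{[k]!\,[n-k]!}{[n]!}\prod_{j\in S,\ i\notin S}f(i-j).$$
For each $j$, the differences $i-j$ with $i\ne j$ run through all nonzero residues. Therefore
$$\prod_{j\in S,\ i\notin S}f(i-j)=\frac{\big(\prod_{d\ne0}f(d)\big)^k}{\prod_{i,j\in S,\ i\ne j}f(i-j)}.$$
Both the numerator and the denominator are unchanged when $f(d)$ is replaced by $f(-d)$. Thus $p(S\mid t;\Theta)=p(S\mid t;\Theta^\top)$. The networks are distinct, because $f(1)-f(-1)=2\sin\gamma\cot(\pi/n)>0$.

*Part 2.* As $\gamma\uparrow\pi/n$, the value $f(-1)$ tends to zero and all other values of $f$ have finite positive limits. The product in (4) contains one factor $f(-1)$ for each item $j$ that precedes $j-1$.

The first item always contributes such a factor. It is the only one exactly when every other item $i$ follows $i-1$, that is, when $\sigma=(j,j+1,\dots,j-1)$ for some $j$. Every other ordering therefore has vanishing probability relative to these $n$ orderings. By rotation invariance, these $n$ orderings are equally likely and the first item is uniform. Reflection gives the claim for $\Theta^\top$.

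*Part 3.* Put $k=(n+1)/2<n$ and $\rho=\kappa^{1/2-k}$. By (3), the holding rate at size $l$ is $\kappa^{l-k+1/2}[n-l]$. For fixed $\gamma$ and $\kappa\to0$, it tends to infinity for $l<k$ and to zero for $l=k$. Hence $\mathbb P(|X(T)|=k)\to1$.

Let first $\kappa\to0$ and then $\gamma\uparrow\pi/n$. Since (4) does not involve $\rho$ or $\kappa$, the sequence of items added by time $T$ converges in law to $(j,j+1,\dots,j+k-1)$ with $j$ uniform.

Suppose that $b-a=d\in\{1,\dots,k-1\}$. The limiting sequence contains both $a$ and $b$ with probability at least $1/n$. It never has $b$ before $a$, since that would require $n-d\le k-1$, whereas $n-d\ge k$. So $O_\Theta(a,b)\to1$, simultaneously for the finitely many pairs. The reflection $i\mapsto a+b-i$ exchanges $a$ and $b$, which gives $O_{\Theta^\top}(a,b)=1-O_\Theta(a,b)$. ∎

**Proof of Corollary 1.** Apply part 3 of Theorem 1 to three items that include $a$ and $b$, and add the same $n-3$ independent items to both networks. The resulting networks are twins, and their values of $O(a,b)$ differ by at least $1-2\varepsilon$. The estimator has the same law under both, so by the triangle inequality its two risks sum to at least $1-2\varepsilon$. Letting $\varepsilon\to0$ proves the bound.

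Both $O_\Theta(a,b)$ and $p(S\mid t;\Theta)$ are bounded and continuous in $\Theta$. By dominated convergence, the risk of a fixed estimator is continuous in $\Theta$. Its supremum over a dense set therefore equals its supremum over all networks. ∎

## C Proof of Proposition 2

The following lemma can be deduced from the splitting theorem of Lovitz and Petrov (2023). We prove it directly.

**Lemma 2.** *Let $J$ be a nonempty finite set with weights $\mu_j>0$. Let $y_1,\dots,y_r:J\to\mathbb C$ be functions, none identically zero, such that*
$$\sum_{j\in J}\mu_j\prod_{i\in S}y_i(j)=0\qquad\text{for every nonempty }S\subseteq\{1,\dots,r\}.$$
*Then $r<|J|$.*

*Proof.* Write $\ell(h)=\sum_j\mu_jh(j)$. Let $U_k\subseteq\mathbb C^J$ be the span of the products $\prod_{i\in S}y_i$ with $S\subseteq\{1,\dots,k\}$, including the constant function $1$. Then $U_k=U_{k-1}+y_kU_{k-1}$, and by hypothesis $\ell$ vanishes on $y_kU_{k-1}$.

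Suppose that $U_k=U_{k-1}$. Then $U_{k-1}$ is closed under multiplication by $y_k$, so it contains every power of $y_k$. It follows that $\ell(y_k^e)=0$ for all $e\ge1$. Choose a polynomial $P$ with $P(0)=0$ that equals $1$ at every nonzero value of $y_k$. Then
$$0=\ell(P(y_k))=\sum_{j:\,y_k(j)\ne0}\mu_j>0,$$
a contradiction. The dimension therefore increases at every step, and $r+1\le\dim U_r\le|J|$. ∎

Fix $\Theta$, and write $p(S)=p(S;\Theta)>0$ and $g_{ij}=(w_{ij}+w_{ji})/2>0$. For a complex antisymmetric matrix $K$ and $j\notin S$, put
$$\lambda_j^K(S)=w_{jj}\prod_{i\in S}g_{ij}(1+K_{ij}).$$
For each nonempty proper subset $S$ of $V$, define the polynomial
$$E_S(K)=p(S)\Big(1+\sum_{j\notin S}\lambda_j^K(S)\Big)-\sum_{i\in S}p(S\setminus i)\,\lambda_i^K(S\setminus i).\tag{5}$$
Let $Z$ be the set of complex antisymmetric matrices at which all the $E_S$ vanish.

**Lemma 3.** *The set $Z$ is finite.*

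*Proof.* A bounded algebraic subset of a complex affine space is finite, so it suffices to show that $Z$ is bounded. Otherwise there are $K^{(l)}\in Z$ with $\|K^{(l)}\|\to\infty$ and $K^{(l)}/\|K^{(l)}\|\to K^*\ne0$. Put $y_{ij}=g_{ij}K^*_{ij}$, which defines a nonzero antisymmetric matrix.

The last sum in (5) has degree at most $|S|-1$. Dividing $E_S(K^{(l)})=0$ by $p(S)\|K^{(l)}\|^{|S|}$ and passing to the limit gives
$$\sum_{j\in V}w_{jj}\prod_{i\in S}y_{ij}=0.\tag{6}$$
Here we have included the terms with $j\in S$, which vanish because $y_{jj}=0$. For the same reason, (6) also holds for $S=V$.

Let $J\ne\emptyset$ index the nonzero rows of $y$. By antisymmetry it also indexes the nonzero columns. The rows indexed by $J$ are thus $|J|$ nonzero functions on $J$. By (6) they satisfy the hypothesis of Lemma 2 with $\mu_j=w_{jj}$. This gives $|J|<|J|$, a contradiction. ∎

**Proof of Proposition 2.** Every $\Theta'\in F(\Theta)$ has base rates $w_{jj}$ and interactions $w'_{ij}=g_{ij}(1+K_{ij})$ for a unique real antisymmetric $K$, and $K$ determines $\Theta'$. Equation (1) for $\Theta'$ at $s=1$ shows that $K\in Z$. Lemma 3 completes the proof. ∎

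## D Proof of Theorem 2

We keep the notation of Appendix C and take $V=\{1,\dots,n\}$.

**Lemma 4.** *We have $\mathrm{Tw}(\Theta)\subseteq F(\Theta)$. Moreover, for distinct $i,j,k$, the number*
$$\Delta_{ijk}=K_{ij}K_{jk}+K_{jk}K_{ki}+K_{ki}K_{ij}$$
*is the same for all matrices $K$ that represent members of $\mathrm{Tw}(\Theta)$.*

*Proof.* Induction on (1) gives
$$\lim_{s\to\infty}s^{|S|+1}L_S(s)=\prod_{j\in S}w_{jj}\ \sum_{\sigma}\prod_{a<b}w_{\sigma_a\sigma_b},$$
where $\sigma$ ranges over the orderings of $S$. Singletons determine $w_{jj}$, and pairs then determine $w_{ij}+w_{ji}$. Since $p(S)=L_S(1)$, the inclusion follows.

For $S=\{i,j,k\}$, the limit now determines $\sum_\sigma\prod_{a<b}(1+K_{\sigma_a\sigma_b})$. The six orderings are the six acyclic orientations of a triangle. The corresponding sum over all eight orientations equals $8$. The two cyclic orientations contribute
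$$(1+K_{ij})(1+K_{jk})(1+K_{ki})+(1-K_{ij})(1-K_{jk})(1-K_{ki})=2+2\Delta_{ijk}.$$
The sum over orderings is therefore $6-2\Delta_{ijk}$. ∎

We use Bézout's inequality in the following standard form: a finite family of polynomials of degree at most $d\ge1$ in $r$ variables has at most $d^r$ isolated common zeros in $\mathbb C^r$. See Fulton (1998, §12.3); a family of more than $r$ polynomials is reduced to $r$ by taking generic linear combinations.

**Proof of Theorem 2.** Let $K$ represent a member of $\mathrm{Tw}(\Theta)$. We build a rooted tree on each nonempty $U\subseteq V$ recursively. Its root is $i=\min U$. Partition the elements $j\in U\setminus i$ according to the value of $K_{ij}$, build the tree of each part, and attach the roots of these trees as children of $i$.

For $U=V$, every vertex $v\ge2$ has a parent smaller than $v$, so at most $(n-1)!$ trees can occur. Put $\xi_v=K_{\mathrm{parent}(v),v}$. The tree and the vector $\xi=(\xi_2,\dots,\xi_n)$ determine $K$ as follows.

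- If $j$ is a proper ancestor of $k$, then $K_{jk}=\xi_v$, where $v$ is the child of $j$ on the path to $k$.
- If neither of $j,k$ is an ancestor of the other, let $i$ be their lowest common ancestor, and let $u,v$ be the children of $i$ on the paths to $j,k$. Then $K_{ij}=\xi_u\ne\xi_v=K_{ik}$. Since $\Delta_{ijk}=K_{jk}(K_{ij}-K_{ik})-K_{ij}K_{ik}$, we obtain
$$K_{jk}=\frac{\Delta_{ijk}+\xi_u\xi_v}{\xi_u-\xi_v}.\tag{7}$$

Now fix a tree. Let $h$ be the number of unordered pairs of the second kind. None of them contains the root, so $h\le\binom{n-1}2$. Let $H(\xi)$ be the product of their $h$ denominators in (7).

By Lemma 4 the numbers $\Delta_{ijk}$ depend only on $\Theta$. The two rules therefore define a single map $\Phi$ from $\{\xi\in\mathbb C^{n-1}:H(\xi)\ne0\}$ to antisymmetric matrices. This map is injective, because each $\xi_v$ is an entry of $\Phi(\xi)$. By Lemma 3, $\Phi^{-1}(Z)$ is finite.

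Each $E_S$ has total degree at most $n-1$, and has degree at most one in each variable $K_{jk}$ with $j<k$. It follows that $H\cdot(E_S\circ\Phi)$ is a polynomial in $\xi$. Each variable occurring in a monomial of $E_S$ raises the degree above that of $H$ by at most one, so this polynomial has degree at most $h+n-1\le\binom n2$.

The common zeros of these polynomials in the open set $\{H\ne0\}$ form the finite set $\Phi^{-1}(Z)$, so they are isolated. By Bézout's inequality there are at most $\binom n2^{n-1}$ of them. Summing over the trees proves the upper bound.

For the lower bound, form a block-diagonal network from $\lfloor n/3\rfloor$ copies of the network in Proposition 1 and at most two independent items. The blocks evolve independently, so each can be replaced by its twin separately. This gives $2^{\lfloor n/3\rfloor}$ distinct members of one class. ∎

## E Proof of Theorem 3

We first define $B$. For each $\Theta'\in F(\Theta)\setminus\mathrm{Tw}(\Theta)$, choose a set $S$ for which the transforms $L_S$ and $L'_S$ are different rational functions. Only finitely many $r>0$ satisfy $L_S(1+r)=L'_S(1+r)$. Let $B$ collect these values over all such $\Theta'$. By Proposition 2, $B$ is finite, and it depends only on $\Theta$.

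Every member of $\mathrm{Tw}(\Theta)$ gives the same joint distribution when combined with the same background. Conversely, suppose that $\Theta'$, with two independent background items, gives the same joint distribution as $\Theta$. A background item of rate $r$ is absent at time $T$ with probability $1/(1+r)$, so the background rates of the two models agree.

The event $X(T)=S$ has probability $L_S(1)$. If we also require the first background item to be absent, the probability is $L_S(1+r_1)$. If we require both to be absent, it is $L_S(1+r_1+r_2)$. Hence
$$L_S(s)=L'_S(s)\qquad\text{for all }S\subseteq V\text{ and }s\in\{1,\ 1+r_1,\ 1+r_1+r_2\}.\tag{8}$$

Taking $S=\emptyset$ shows that the networks share $q_\emptyset$. The function $L_\emptyset/L_i=(s+q_i)/w_{ii}$ is affine, so they also share $w_{ii}$ and $q_i$. For $i\ne j$, equation (1) gives
$$(s+q_\emptyset)(s+q_i)(s+q_j)\,L_{ij}(s)=w_{ii}w_{jj}\,\frac{w_{ij}(s+q_j)+w_{ji}(s+q_i)}{s+q_{ij}}.$$
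Two ratios of affine functions that agree at three distinct points are identical, since cross-multiplication gives a polynomial of degree at most two with three roots. By (8), the right-hand side is therefore the same function for both networks. Letting $s\to\infty$ shows that they share $w_{ij}+w_{ji}$.

Together with (8) at $s=1$, this proves that $\Theta'\in F(\Theta)$. Since $r_1\notin B$, equation (8) at $s=1+r_1$ excludes every member of $F(\Theta)\setminus\mathrm{Tw}(\Theta)$. Thus $\Theta'\in\mathrm{Tw}(\Theta)$. ∎
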